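# A sharp sampling threshold for continuous-time system identification with known relative degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect approach to continuous-time system identification converts an estimated discrete-time model into a continuous-time one. We determine when this conversion preserves $\mathcal H_2$ accuracy, uniformly in the model order. We consider stable single-input single-output systems under zero-order hold, whose poles have imaginary parts at most 0.7 times the Nyquist frequency and real parts bounded by a fixed multiple of it. The poles and the sampling period define an explicit critical relative degree $r_*$. If relative degree $r$ is imposed, the worst-case amplification of small errors lies between $ce^{cX}$ and $Ce^{CX}$, where $X=(r_*-r)_+^{3/2}/r_*^{1/2}$. For white input and Gaussian white output noise, the normalised Cramér–Rao bound is of the order of the number of parameters plus a term of this size. Enforcing the relative degree can therefore reduce the asymptotic error by a factor exponential in the order. For $r$ sufficiently far below $r_*/2$, we also prove a finite-sample lower bound that covers all estimators and all inputs of bounded power.

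## I. Introduction

Continuous-time (CT) models are usually estimated from sampled data. Direct methods fit the CT parameters themselves, while indirect methods fit a discrete-time (DT) model and then invert the zero-order hold (ZOH) sampling map. González, Rojas and Welsh [1] showed how to impose a known relative degree in the indirect approach, and proved that the resulting estimator is asymptotically efficient when the poles lie below the Nyquist frequency.

Efficiency means that the Cramér–Rao bound is attained, but says nothing about its size. Two questions remain: how fast must one sample for the CT model to be as accurate as the DT model, and how much is knowledge of the relative degree worth? The customary answer to the first is to sample well above the frequencies of the system's dynamics [2]. For the second, a count of parameters suggests a factor below two, since relative degree $r$ reduces their number from $2n$ to $2n-r+1$.

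In this paper we show that both answers can fail exponentially, and that one number settles both questions. For poles $-p_1,\dots,-p_n$ and sampling period $h$, define

$$
r_*=2\sum_{i=1}^n\frac{p_ih}{\sqrt{p_i^2h^2+\pi^2}},\qquad X=\frac{(r_*-r)_+^{3/2}}{r_*^{1/2}}. \tag{1}
$$

Suppose that $0<h\operatorname{Re}p_i\le L$ and $h|\operatorname{Im}p_i|\le0.7\pi$, that the input is white, and that the output noise is white and Gaussian. We prove that the normalised Cramér–Rao bound $R_r$ for the squared $\mathcal H_2$ error satisfies

$$
2n-r+ce^{cX}\le R_r\le 3(2n-r+1)+Ce^{CX},
$$

with constants depending only on $L$. The poles may be repeated, clustered or arbitrarily lightly damped. When all $|p_i|h$ are small, the condition $r\ge r_*$ becomes, to leading order,

$$
\frac{2\pi}{h}\ \ge\ \frac{4\,(p_1+\dots+p_n)}{r}. \tag{2}
$$

This requirement on the sampling frequency involves the *sum* of the poles divided by the relative degree.

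The choice of sampling period has been studied at least since [3]. Results on sampling equivalence and aliasing [4]–[6] concern uniqueness of the CT model, which holds throughout our setting. Exact DT variance expressions for finite orders are given in [7], and we use the same description of the error by rational functions with doubled poles. Superpolynomial Cramér–Rao bounds for estimating DT poles appear in [8]. Our effect is different, since it occurs in a system norm while the normalised error of the DT transfer function is just the number of parameters.

The closest mathematical results describe the growth of polynomials between their sampling nodes, that is, the Runge phenomenon [9]–[12]. Here the step response plays the role of the polynomial, and the relative degree supplies boundary conditions at $t=0$. The equation $r=r_*$ is the Mhaskar–Rakhmanov–Saff equation [13] for a weight determined by the poles. Our lower bound uses the cancellation of two aliased frequencies, a mechanism that Huang [14] uses to obtain superalgebraic bounds for polynomial spaces. It also borrows the Bernstein–Szegő construction [15] and the lens contours of [16]. To our knowledge, the threshold (1) and the two-sided bounds, uniform over pole configurations, are new.

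Section II formulates the problem. Section III analyses the standard indirect approach, and Section IV establishes the threshold. Section V gives examples, and Section VI concludes.

## II. Problem formulation

Consider $G_0(s)=B(s)/A(s)$, where $A$ and $B$ are real and coprime,

$$
A(s)=\prod_{i=1}^n(s+p_i)=s^n+\alpha s^{n-1}+\cdots,
$$

and $\deg B\le n-r$ with $1\le r\le n$. The order $n$ is known, and $r$ is the relative degree imposed on the model. Throughout, we assume

$$
0<h\operatorname{Re}p_i\le L,\qquad h|\operatorname{Im}p_i|\le0.7\pi. \tag{3}
$$

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $L$ and may change from line to line.

The system starts at rest and has a ZOH input. We observe $N$ output samples in Gaussian white noise of variance $\sigma^2$. Except in Theorem IV.2, the input is a bounded deterministic sequence whose sample autocovariances converge to those of white noise of variance $\lambda$.

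Write $\|F\|^2=\frac1{2\pi}\int|F(i\omega)|^2d\omega$, with a subscript when the range of integration is restricted. DT functions carry the corresponding norm on the unit circle. Let $\mathcal SF$ be the ZOH equivalent of $F$.

By coprimeness, the first-order perturbations $(A\,\delta B-B\,\delta A)/A^2$ of $G_0$ fill the space

$$
T_r=\{P/A^2:\deg P\le2n-r\},\qquad D:=\dim T_r=2n-r+1.
$$

Section III shows that $\mathcal S$ is injective on $T_r$. Choose a basis $F_1,\dots,F_D$ such that the $\mathcal SF_k$ are orthonormal, and define

$$
\kappa_r=\max_{0\ne F\in T_r}\frac{h\|F\|^2}{\|\mathcal SF\|^2},\qquad R_r=h\sum_{k=1}^D\|F_k\|^2. \tag{4}
$$

Thus $\kappa_r$ is the worst-case amplification of a small squared error in the conversion from DT to CT. Neither quantity depends on the parametrisation or on the zeros of $G_0$.

The statistical meaning of $R_r$ is standard. The model is locally asymptotically normal, and its Fisher information per sample is the quadratic form $\lambda\|\mathcal SF\|^2/\sigma^2$ on $T_r$. Let $\theta$ be the CT coefficient vector. The local asymptotic minimax theorem [17, Thm. 3.11.5] gives, for every estimator,

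$$
\lim_{t\to\infty}\liminf_{N\to\infty}\sup_{|\theta-\theta_0|\le t/\sqrt N}\frac{\lambda Nh}{\sigma^2}\,\mathrm E_\theta\|\hat G-G_\theta\|^2\ge R_r .
$$

For an asymptotically efficient estimator, $\lambda Nh\|\hat G-G_0\|^2/\sigma^2$ converges in distribution to a variable with mean $R_r$. This applies to the estimator of [1, Thm. IV.1] and, with $r=1$, to the standard indirect prediction error method. Our goal is to determine the size of $\kappa_r$ and $R_r$.

**Conventions for the proofs.** Rescaling time leaves (1) and (4) unchanged, so all derivations take $h=1$. Poisson summation then gives

$$
\mathcal SF(e^{i\omega})=\sum_{k\in\mathbb Z}F\big(i(\omega+2\pi k)\big)\frac{1-e^{-i\omega}}{i(\omega+2\pi k)}. \tag{5}
$$

The squared moduli of the weights sum to one, and for $|\omega|\le\pi$ the weight with $k=0$ has modulus at least $2/\pi$. Hence (5) defines a contraction on all of $L^2(i\mathbb R)$. The Gram matrix of the $F_k$ therefore has all eigenvalues at least one, so

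$$
\kappa_r\ge1,\qquad R_r\ge D-1+\kappa_r. \tag{6}
$$

We allow complex numerators. This does not change (4), because both squared norms split over the real and imaginary parts of the coefficients.

We write $U=A^2=\prod_{j=1}^M(s+p_j)$, listing each pole twice, and put $S=\sum_{j=1}^Mp_j$. Then $M=2n$, $S=2\alpha$ and $T_r=\{P/U:\deg P\le M-r\}$. The arguments use only that $U$ is real with roots satisfying (3).

## III. The standard indirect approach

We begin with a formula for the inverse of $\mathcal S$. Let $F\in T_1$ and $H=\mathcal SF$. For $\operatorname{Re}s>0$,

$$
F(s)=\frac1{2\pi i}\oint\frac{H(e^\zeta)\,\zeta}{(1-e^{-\zeta})(s-\zeta)}\,d\zeta,
$$

where the contour bounds the half-strip $\operatorname{Re}\zeta<0$, $|\operatorname{Im}\zeta|<\pi$. For $F=1/(s+p)$ we have $H=(1-e^{-p})/(p(z-e^{-p}))$, and the formula follows from the residue at $-p$. Linearity and differentiation in $p$ give the general case.

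Separating the vertical side from the horizontal sides gives $F=F^{(1)}+F^{(2)}$, where

$$
\begin{aligned}
F^{(1)}(s)&=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{i\omega H(e^{i\omega})}{1-e^{-i\omega}}\frac{d\omega}{s-i\omega},\\
F^{(2)}(s)&=-\int_0^\infty\frac{H(-e^{-x})}{1+e^x}\,\frac{s}{(s+x)^2+\pi^2}\,dx .
\end{aligned} \tag{7}
$$

The first term is the projection onto $\mathcal H_2$ of a band-limited function. In the second, the last fraction has norm $1/(2\sqrt x)$. Consequently,

$$
\|F^{(1)}\|\le\frac\pi2\|H\|,\qquad \|F^{(2)}\|\le\max_{0\le t\le1}|H(-t)|. \tag{8}
$$

Put $a_j=e^{-p_j}$, $b_j(z)=(z-a_j)/(1-\bar a_jz)$ and $b=\prod_jb_j$. By (7) and a dimension count, $\mathcal S$ maps $T_1$ bijectively onto the strictly proper functions with denominator $\prod_j(z-a_j)$. This space has the Takenaka–Malmquist orthonormal basis

$$
H_k(z)=\frac{\sqrt{1-|a_k|^2}}{z-a_k}\prod_{j<k}\frac1{b_j(z)},\qquad k=1,\dots,M. \tag{9}
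$$

Note that $\sum_k(1-|a_k|^2)\le2S$.

For $0<\gamma\le1$, let $R_1(\gamma)\le R_1$ be defined as in (4), with the CT norm restricted to $|\omega|\le\gamma\pi/h$.

**Theorem III.1.** *Assume (3). Let $\nu=4$ if all $h|\operatorname{Im}p_i|\le\pi/2$, and $\nu=8$ otherwise. Then*

$$
\kappa_r\le3+Ch\alpha\,e^{\nu h\alpha},\qquad R_r\le3D+Ch\alpha\,e^{\nu h\alpha},
$$

*and*

$$
R_1(\gamma)\ge\frac{c\gamma^3e^{4h\alpha}}{(1+h\alpha)^3}-C .
$$

*Proof.* For $0\le t\le1$, (3) gives $|1+\bar a_jt|\ge0.8$ and $|t+a_j|\ge0.8|a_j|$. When $\nu=4$, the latter improves to $|t+a_j|\ge|a_j|$. Hence

$$
|b_j(-t)|^{-2}=1+\frac{(1-t^2)(1-|a_j|^2)}{|t+a_j|^2}\le|a_j|^{-\nu/2}.
$$

Thus $|H_k(-t)|^2\le C(1-|a_k|^2)e^{\nu S/2}$. By (8), the map $H\mapsto F^{(2)}$ has squared Hilbert–Schmidt norm at most $CSe^{\nu S/2}$. The upper bounds follow from

$$
\|F\|^2\le1.2\|F^{(1)}\|^2+6\|F^{(2)}\|^2\le3\|H\|^2+6\|F^{(2)}\|^2 .
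$$

For the lower bound we may assume $S\ge1$. Take $H=1/b-b(0)$, which is strictly proper and has $\|H\|\le1$. On $[-1,0]$ the function $b$ is real and nonzero, and $|b'/b|\le CS$ because $|a_j|\ge e^{-L}$. Also $|b(0)|=e^{-S}$. Therefore

$$
H(-t)=\frac{1-b(0)b(-t)}{b(-t)}
$$

has constant sign on $[0,1]$, and $|H(-t)|\ge ce^S$ for $t\le1/S$.

For $|\omega|\le\pi$, the real part of $1/((i\omega+x)^2+\pi^2)$ is nonnegative, and it is at least $c/x^2$ when $x\ge1$. Keeping only $1+\log S\le x\le2+\log S$ in (7) gives

$$
|F^{(2)}(i\omega)|\ge\frac{c|\omega|e^S}{S(2+\log S)^2}\ge\frac{c|\omega|e^S}{S^{3/2}} .
$$

Finally, $R_1(\gamma)\ge\frac12\|F^{(2)}\|^2_{|\omega|\le\gamma\pi}-\|F^{(1)}\|^2$, and (8) completes the proof. ∎

**Remark III.1.** When $\nu=4$, the exponents in the two bounds agree. The lower bound holds on every fixed fraction of the Nyquist band, so the loss is not confined to high frequencies.

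## IV. The critical relative degree

We now show that functions in $T_r$ are essentially confined to the Nyquist band when $r$ exceeds $r_*$. When $r$ is well below $r_*$, the space instead contains a function whose step response almost vanishes at every sampling instant.

### A. Preliminaries

For $W\in[3,4]$, let $w_j=\sqrt{p_j^2+W^2}$ be the principal root, and put

$$
\Phi(W)=\sum_j\frac{p_j}{w_j},\qquad m(\omega)=\sum_j\frac{p_j}{w_j(p_j^2+\omega^2)},\qquad\mu=m(W).
$$

These sums are real, $\Phi(\pi)=r_*$, and $\Phi'(W)=-W\mu$.

**Lemma IV.1.** *(a) If $f$ is odd and analytic near the segments $[-\bar p_j,p_j]$, then $|\sum_jf(p_j)|\le S\max|f'|$, the maximum being over these segments.*

*(b) We have $\Phi(W)\asymp\mu\asymp S$ and $|\Phi''(W)|\le CS$. Moreover, $m(\omega)\ge cS/\omega^2$ for $\omega\ge W$, and $m(\omega)=\mu(1+O(\omega-W))$ for $W\le\omega\le W+1$.*

*Proof.* The poles are closed under conjugation, so $2\sum f(p_j)=\sum[f(p_j)-f(-\bar p_j)]$. Since $|p_j+\bar p_j|=2\operatorname{Re}p_j$, this proves (a).

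For the lower bounds in (b), take a pole with $\operatorname{Im}p\ge0$ and let $\psi=\arg(p^2+W^2)$. Then $0\le\psi\le2\arg p$, and $\cos\psi\ge c$ by (3). The corresponding terms of $\Phi$ and $m(\omega)$ have arguments in

$$
[\arg p-3\psi/2,\ \arg p]\subset[-\psi,\arg p].
$$

Their real parts are therefore at least $c\operatorname{Re}p$ and $c\operatorname{Re}p/\omega^2$, respectively. The remaining claims follow by applying (a) to the summands and their derivatives in $W$ or $\omega$. ∎

Let $I=[-iW,iW]$. Off $I$, take the branch $w(s)=\sqrt{s^2+W^2}\sim s$ and put $\varphi=(s+w)/W$. This maps the complement of $I$ onto $|\varphi|>1$, with inverse $s=W(\varphi-1/\varphi)/2$. Setting $\rho_j=1/\varphi(p_j)$, we have

$$
s+p_j=\frac{W(\varphi-\rho_j)(1+\rho_j\varphi)}{2\rho_j\varphi}. \tag{10}
$$

Define

$$
K=\prod_j\frac{\varphi+\rho_j}{1+\rho_j\varphi},\qquad\text{so that}\qquad\frac{d\log K}{d\log\varphi}=\sum_j\frac{p_j}{w_j+w}. \tag{11}
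$$

The function $K$ has the same poles as $1/U$ and is finite at infinity. It satisfies $|K|=1$ on $I$ and $|K|\ge1$ elsewhere.

At $s=\pm iW\cosh x$ we have $\varphi=\pm ie^x$ and $w=\pm iW\sinh x$. Taking real parts in (11) and integrating gives

$$
\log|K(\pm iW\cosh x)|=\Phi(W)x-V(x),\qquad V(x)=\int_0^xW^2\sinh^2t\;m(W\cosh t)\,dt\ge0. \tag{12}
$$

The next lemma is a weighted Bernstein–Walsh inequality.

**Lemma IV.2.** *For $F\in T_r$ and $x>0$,*

$$
|F(\pm iW\cosh x)|^2\le C\|F\|_I^2\,\frac{\exp\{2(\Phi(W)-r)x-2V(x)\}}{(1-e^{-x})^2}. \tag{13}
$$

*Proof.* The function $(F\varphi^r/K)^2(1+\varphi^{-2})$ is analytic in $|\varphi|\ge1$, including infinity. Since $|ds|=\frac W2|1+\varphi^{-2}||d\varphi|$, its mean modulus on the unit circle is $4\|F\|_I^2/W$. By Cauchy's formula in the variable $1/\varphi$, its modulus at $\varphi=\pm ie^x$ is at most this mean divided by $1-e^{-x}$. At these points $1+\varphi^{-2}\ge1-e^{-x}$. Now apply (12). ∎

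### B. The upper bound

**Proposition IV.1.** *Under (3), $\kappa_r\le Ce^{CX}$ and $R_r\le3D+Ce^{CX}$.*

*Proof.* Let $C_0$ be a large constant and $\delta_0\le0.1$ a small one. Put

$$
\delta=C_0\max\{(r_*-r)_+/S,\ S^{-2/3}\},\qquad Y=S\delta^{3/2}.
$$

Since $r_*\asymp S$, we have $C_0^{3/2}\le Y\le CC_0^{3/2}(1+X)$. If $\delta>\delta_0$, then $S\le\delta_0^{-3/2}Y$, and Theorem III.1 gives the result.

Assume $\delta\le\delta_0$ and take $W=\pi-\delta$. For small $\delta_0$ and large $C_0$, Lemma IV.1 gives

$$
\Phi(W)-r\le W\mu\delta(1+O(\delta))+S\delta/C_0\le1.1W\mu\delta .
$$

The exponent in (13) is thus at most $2g(x)$, where $g(x)=1.1W\mu\delta x-V(x)$.

Define $x_\pm\asymp\sqrt\delta$ by $W\cosh x_\pm=\pi\pm0.9\delta$. As $Wx_+^2=3.8\delta(1+O(\delta))$,

$$
V(x_+)=\tfrac13W^2\mu x_+^3(1+O(\delta))\ge1.2W\mu\delta x_+ .
$$

For $x\ge x_+$ and $\omega=W\cosh x$, we also have $V'(x)=(\omega^2-W^2)m(\omega)\ge3W\mu\delta$. This follows from $m\ge0.9\mu$ while $\omega-W$ is below a small constant, and from $m\ge cS/\omega^2$ beyond it. Hence

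$$
g(x)\le-cS\delta x\quad(x\ge x_+),\qquad g(x)\le CY\quad(x\ge0).
$$

For $x\ge x_-$ we have $(1-e^{-x})^{-2}d\omega\le C\delta^{-1/2}e^xdx$. Since $S\delta\ge Y$ is large,

$$
\int_{x\ge x_+}\frac{e^{2g(x)}d\omega}{(1-e^{-x})^2}\le\frac CY,\qquad\int_{x\ge x_-}\frac{e^{2g(x)}d\omega}{(1-e^{-x})^2}\le Ce^{CY}, \tag{14}
$$

with constants independent of $C_0$. For $C_0$ large enough, (13) and (14) yield

$$
\|F\|_{|\omega|\ge\pi+0.9\delta}\le0.05\|F\|_I\qquad(F\in T_r).
$$

Let $\Omega=\{|\omega|\le\pi-0.9\delta\}$, which contains $[-W,W]$. For $\omega\in\Omega$, every term of (5) with $k\ne0$ has $|\omega+2\pi k|\ge\pi+0.9\delta$. Thus $\|\mathcal SF\|\ge(2/\pi-0.05)\|F\|_\Omega$, and so

$$
\|F\|_I^2\le\|F\|_\Omega^2\le3\|\mathcal SF\|^2. \tag{15}
$$

The set $\Omega$ therefore contributes at most $3$ to $\kappa_r$ and $3D$ to $R_r$. Outside $\Omega$, use

$$
\sum_k|F_k(i\omega)|^2=\max\{|F(i\omega)|^2:F\in T_r,\ \|\mathcal SF\|=1\}.
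$$

By (13)–(15), the integral of this function outside $\Omega$ is at most $Ce^{CY}$. ∎

### C. The lower bound

We first construct a rational function with denominator $U$ that is bounded on the imaginary axis and grows on both sides of it near $\pm iW$. Let $\Gamma$ be the positively oriented rhombus with vertices $\pm iW$ and $\pm W\tan\varepsilon$, where $\varepsilon\le0.1$ is a small constant. Write $d=d(s)$ for the distance from $s$ to the nearer of the tips $\pm iW$.

**Lemma IV.3.** *Suppose that $W\in[\pi,1.1\pi]$ and that $q=\Phi(W)$ is a positive integer. Put $t_0=\sum_jp_j/w_j^2$. There is a polynomial $Q$ of degree at most $M-q$, without zeros on $\Gamma$, such that $J=Q/U$ satisfies $|J|\le C$ on $i\mathbb R$ and, on $\Gamma$,*

$$
|J(s)e^{t_0s}|\ge\begin{cases}c\exp(c_1Sd^{3/2}),&d\le d_0,\\ c\exp(-CS),&d>d_0.\end{cases} \tag{16}
$$

*The positive constants $\varepsilon,c_1,d_0$ depend only on $L$.*

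*Proof.* Let $E=K\varphi^{-q}$, and let $\tilde E$ be the same expression with $\varphi$ replaced by $-1/\varphi$. By (10), $UE$ is a nonzero constant times $\varphi^{-M-q}\prod_j(\varphi^2-\rho_j^2)$, so it has no zeros for $1\le|\varphi|<\infty$. The Laurent polynomial $U(E+\tilde E)$ is invariant under $\varphi\mapsto-1/\varphi$ and is therefore a polynomial in $s$. Its degree is too high, so we will join it to $UE$ across $\Gamma$.

*Step 1: the ratio $\beta=\tilde E/E$ is small.* With $\xi=\varphi^{-2}$ and $\eta_j=\rho_j^2$,

$$
|\beta|=|\xi|^{-q}\prod_j\left|\frac{\xi-\eta_j}{1-\bar\eta_j\xi}\right|,\qquad\beta(\pm iW)=1.
$$

We have $\eta_j+1/\eta_j=2+4p_j^2/W^2$. By (3), this is bounded and has real part at least $0.04$, so $\operatorname{Re}\eta_j\ge c$. Also $p_j/w_j=(1-\eta_j)/(1+\eta_j)$, which gives

$$
q=\sum_j\frac{1-|\eta_j|^2}{|1+\eta_j|^2}.
$$

Write $\varphi=e^{x+i\chi}$. The inequality $-\log t\ge(1-t^2)/(1+t^2)$ for $0<t\le1$ yields

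$$
-\log\left|\frac{\xi-\eta}{1-\bar\eta\xi}\right|\ge\frac{(1-|\eta|^2)\sinh2x}{(1+|\eta|^2)\cosh2x-2\operatorname{Re}(\bar\eta e^{-2i\chi})}.
$$

Average over $\eta$ and $\bar\eta$, using convexity of $1/t$. The mean of the two denominators is

$$
|1+\eta|^2+2(1+|\eta|^2)\sinh^2x-4\operatorname{Re}\eta\,\cos^2\chi .
$$

This is at most $|1+\eta|^2(1-c\cos^2\chi)$ when $\sinh x/|\cos\chi|$ is below a small constant. Under that condition, summation over $j$ gives

$$
-\log|\beta|\ge q(1+c\cos^2\chi)\sinh2x-2qx\ge cSx\cos^2\chi .
$$

To express this in terms of $s$, note that

$$
|\operatorname{Re}s|=W\sinh x\,|\cos\chi|,\qquad|s^2+W^2|=W^2(\sinh^2x+\cos^2\chi),
$$

and that $|\operatorname{Im}s|\le W$ implies $\tanh x\le|\cos\chi|$. For bounded $s$ with $|\operatorname{Im}s|\le W$, it follows that $\cos^2\chi\asymp d$ and $x\asymp|\operatorname{Re}s|/\sqrt d$. We can therefore fix $\varepsilon$ so that

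$$
|\beta(s)|\le\exp(-cS\sqrt d\,|\operatorname{Re}s|)\quad\text{if }|\operatorname{Im}s|\le W,\ |\operatorname{Re}s|\le4\varepsilon d. \tag{17}
$$

In particular, $|\beta|\le\exp(-cSd^{3/2})$ on $\Gamma$.

*Step 2: behaviour near the tips.* Since $\varphi'/\varphi=1/w$, (11) and Lemma IV.1(a) give, for $|w|\le1$,

$$
\frac{E'}E=-\sum_j\frac{p_j}{w_j(w_j+w)}=-t_0+\mu w+O(S|w|^2). \tag{18}
$$

The same formula holds for $\tilde E$ with $w$ replaced by $-w$.

The upper sides of $\Gamma$ are $s=iW-id\,e^{\pm i\varepsilon}$, and on them $w=\pm\sqrt{2Wd}\,e^{\pm i\varepsilon/2}(1+O(d))$. Integrating (18) from the tip gives

$$
\log|E(s)e^{t_0s}|=\tfrac23\mu\sqrt{2W}\sin(3\varepsilon/2)\,d^{3/2}+O(Sd^2).
$$

The lower sides follow by conjugation. Away from the tips, use $|K|\ge1$ and $q+|t_0|\le CS$. Thus (16) holds with $E$ in place of $J$, for a small constant $d_0$.

*Step 3: joining the two functions.* Put $\ell=S^{-2/3}$. Since $q\ge1$, we have $\ell\le C$. On $\Gamma$, (17) and (18) give

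$$
|\beta'|\le CS\sqrt d\,e^{-cSd^{3/2}}\le C/\ell\qquad(d\le d_0).
$$

For $d>d_0$, (17) and Cauchy's estimate give $|\beta'|\le C$. Hence $|\beta-1|\le1/2$ for $d\le c\ell$, while $|\beta|\le1-c$ on the rest of $\Gamma$. The principal logarithm $f=\log(1+\beta)$ therefore satisfies

$$
\sup_\Gamma|f|\le C,\qquad\operatorname{Lip}(f)\le C/\ell,\qquad\int_\Gamma|f||d\zeta|\le C\ell .
$$

Its Cauchy integral

$$
\Lambda(s)=\frac1{2\pi i}\oint_\Gamma\frac{f(\zeta)}{\zeta-s}\,d\zeta
$$

is bounded by $C$. Indeed, the part with $|\zeta-s|\ge\ell$ is controlled by the $L^1$ bound. In the other part, subtract the value of $f$ at a point of $\Gamma$ nearest to $s$ and use the Lipschitz bound. The remaining integral of $d\zeta/(\zeta-s)$ is bounded, because any endpoints lie on $|\zeta-s|=\ell$ and each side subtends an angle of at most $\pi$.

Define $J=Ee^{-\Lambda}$ outside $\Gamma$ and $J=(E+\tilde E)e^{-\Lambda}$ inside. By the Plemelj formula, $\Lambda$ has continuous boundary values with $\Lambda_{\rm in}-\Lambda_{\rm out}=f$. So $Q=UJ$ is continuous across $\Gamma$, and hence entire. It is $O(|s|^{M-q})$ at infinity, and is thus a polynomial of the stated degree.

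On $\Gamma$, $Q=UEe^{-\Lambda_{\rm out}}$ is nonzero, and (16) follows from Step 2. Finally, $|E|=|\tilde E|=1$ on $I$, and $|E|\le1$ on the rest of the imaginary axis by (12). Hence $|J|\le C$ on that axis. ∎

**Proposition IV.2.** *Under (3), there is a constant $X_0$ such that, if $X\ge X_0$, some nonzero real $F\in T_r$ satisfies*

$$
\|\mathcal SF\|\le Ce^{-cX}\|F\|,\qquad\|\mathcal SF\|_\infty\le C\sqrt S\,e^{-cX}\|F\| .
$$

*Proof.* Fix a small constant $\varepsilon_0$. Since $r_*-r\ge X\ge X_0$, for large $X_0$ there is an integer $q\ge r$ with

$$
\tfrac12\varepsilon_0(r_*-r)\le r_*-q\le\varepsilon_0(r_*-r).
$$

By Lemma IV.1, $\Phi(W)=q$ for some $W=\pi+\delta$ with $\delta\asymp\varepsilon_0(r_*-r)/S\le C\varepsilon_0$. Take $\varepsilon_0$ small enough that Lemma IV.3 applies and $2\delta\le d_0$. Put $\tau=c_1S/\sqrt\delta$, so that $\tau\delta^2\asymp X$ once $\varepsilon_0$ is fixed. Define

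$$
F^\circ(s)=s\,[\Psi(s-i\pi)-\Psi(s+i\pi)],\qquad\Psi(s)=e^{\tau s^2-t_0s}.
$$

The step response of this noncausal system is a multiple of $\sin\pi t$ times a Gaussian centred at $t_0$. The sum (5) telescopes, so $\mathcal SF^\circ=0$. Also $\|F^\circ\|^2\asymp\tau^{-1/2}$. We will approximate $F^\circ$ from $T_r$.

On $\Gamma$,

$$
|F^\circ(s)e^{t_0s}|\le C\exp\{\tau[d^2\sin^2\varepsilon-(\delta-d\cos\varepsilon)^2]\}.
$$

We combine this with (16), using $\varepsilon\le0.1$.

- For $d\le\delta/2$, the exponent is at most $-\tau\delta^2/5$.
- For $\delta/2\le d\le2\delta$, it is at most $\tau\delta^2/25$, whereas $c_1Sd^{3/2}\ge\tau\delta^2/3$.
- For $d\ge2\delta$, it is at most $-\tau d^2/5$. When $d>d_0$, the loss $CS$ in (16) is at most $\tau d^2/10$ for small $\varepsilon_0$, because $S/\tau=\sqrt\delta/c_1$.

Thus $|F^\circ/J|\le Ce^{-c\tau(\delta^2+d^2)}$ on $\Gamma$. Together with the Gaussian tail of $F^\circ$, this gives

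$$
\|F^\circ/J\|_{L^2(\Gamma)}+\|F^\circ\|_{|\omega|>W}\le Ce^{-cX}\|F^\circ\|. \tag{19}
$$

Following Hermite's interpolation formula, let

$$
P(s)=\frac1{2\pi i}\oint_\Gamma\frac{Q(\zeta)-Q(s)}{\zeta-s}\,\frac{F^\circ(\zeta)}{J(\zeta)}\,d\zeta .
$$

This is a polynomial of degree less than $M-q$, so $F=P/U\in T_r$. On the imaginary axis, except at the tips, Cauchy's formula gives

$$
F(s)=\mathbf 1_I(s)F^\circ(s)-\frac{J(s)}{2\pi i}\oint_\Gamma\frac{F^\circ(\zeta)}{J(\zeta)}\frac{d\zeta}{\zeta-s}. \tag{20}
$$

If $\zeta$ lies on a side ending at $\pm iW$ and $s\in i\mathbb R$, then $|\zeta-s|\ge c(|\zeta\mp iW|+|s\mp iW|)$. By Hilbert's inequality, the Cauchy integral is therefore bounded from $L^2(\Gamma)$ to $L^2(i\mathbb R)$. From (19) and (20) we obtain

$$
\|\mathcal SF\|=\|\mathcal S(F-F^\circ)\|\le\|F-F^\circ\|\le Ce^{-cX}\|F^\circ\| .
$$

For large $X_0$, this also gives $\|F\|\ge\|F^\circ\|/2$, which proves the first estimate.

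For the second, suppose first that $|\omega|\le0.8\pi$. The point $i(\omega+2\pi k)$ is at distance at least $c(1+|k|)$ from $\Gamma$. By (19), (20) and the decay of $F^\circ$, at this point

$$
|F-F^\circ|\le Ce^{-cX}\|F^\circ\|/(1+|k|).
$$

Applying Cauchy–Schwarz in (5) gives the bound. If $0.8\pi\le|\omega|\le\pi$, then $|e^{i\omega}-a_j|\ge c$ by (3). Expansion in the basis (9) now gives $|\mathcal SF(e^{i\omega})|^2\le CS\|\mathcal SF\|^2$.

Finally, split the coefficients of $P$ into real and imaginary parts, and keep the part giving the larger CT norm. This loses at most a factor $\sqrt2$. ∎

### D. Properties

We can now state the main result.

**Theorem IV.1.** *Let $G_0$ be as in Section II and satisfy (3), and let $X$ be given by (1). For all $n$, all $1\le r\le n$ and all $h>0$,*

$$
ce^{cX}\le\kappa_r\le Ce^{CX},\qquad D-1+ce^{cX}\le R_r\le3D+Ce^{CX},
$$

*where $D=2n-r+1$ and the constants depend only on $L$. In particular:*

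1. *If $r\ge r_*$, then $\kappa_r\le C$ and $D\le R_r\le3D+C$.*
2. *If $r\le(1-\gamma)r_*$ with $0<\gamma<1$, then $R_r\ge\kappa_r\ge c\exp(c\gamma^{3/2}r_*)$.*
3. *Along any sequence of such problems with a common $L$, $\kappa_r$ is bounded if and only if $(r_*-r)_+/r_*^{1/3}$ is bounded.*

*Proof.* Proposition IV.1 gives the upper bounds. The lower bound on $\kappa_r$ follows from Proposition IV.2 when $X\ge X_0$, and from $\kappa_r\ge1$ otherwise. The lower bounds on $R_r$ follow from (6). The three consequences follow from the definition of $X$. ∎

**Remark IV.1.** Lemma IV.1(a), applied to $f(p)=p/\sqrt{p^2+\pi^2}-p/\pi$, gives

$$
r_*=\frac{2h\alpha}{\pi}\Big(1+O\big(h^2\max_i|p_i|^2\big)\Big).
$$

This yields the rule (2).

The statistical interpretation of Theorem IV.1 fixes the system and lets $N\to\infty$ under white input. Further below the threshold, an exponential obstruction holds for every record length and every input design.

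**Theorem IV.2.** *Assume (3), and suppose that*

$$
X_A:=\frac{(r_*/2-r)_+^{3/2}}{(r_*/2)^{1/2}}\ge X_0 .
$$

*For every $\Delta>0$ there is a system $G_1$, with denominator $A$, relative degree at least $r$ and $\|G_1-G_0\|=2\Delta$, having the following property. Consider any ZOH input, possibly randomised and dependent on past measurements, with $\mathrm E\sum_ku(kh)^2\le\lambda N$ under $G_0$. If an estimator satisfies $\|\hat G-G_i\|<\Delta$ with probability at least $3/4$ under $G_i$, for both $i=0,1$, then*

$$
Nh\ge\frac{c\,\sigma^2}{\lambda\Delta^2}\,\frac{e^{cX_A}}{r_*}.
$$

*Proof.* Apply Proposition IV.2 with $U=A$, which replaces $r_*$ by $r_*/2$. Scale the resulting $F=P/A$ to have norm $2\Delta$, and set $G_1=G_0+F$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is

$$
\frac1{2\sigma^2}\mathrm E_0\sum_k\big[(\mathcal SF)u\big]_k^2\le\frac{\lambda N\|\mathcal SF\|_\infty^2}{2\sigma^2}\le\frac{C\lambda Nh\,r_*\Delta^2e^{-cX_A}}{\sigma^2},
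$$

where we have restored $h$. The two success events are disjoint, so the total variation distance is at least $1/2$. By Pinsker's inequality, the divergence is at least $1/2$. ∎

## V. Examples

### A. The Rao–Garnier system

The benchmark used in [1] has $A(s)=(s^2+4s+400)(s^2+s+4)$ and relative degree three. The sampling periods $h=0.01$, $0.05$ and $0.1$ all satisfy (3), and (1) gives $r_*\approx0.03$, $0.18$ and $0.61$. Thus $X=0$ even without relative degree enforcement.

Tables I and II of [1] report that enforcement reduces the model error by factors between 1.4 and 1.9, against a parameter ratio of $8/6$. This agrees qualitatively with Theorem IV.1, although the inputs in those experiments were not white.

### B. A cascade of equal lags

Let $G_0(s)=1/(s+1)^n$ and $h=\pi/5$, so that the sampling frequency is ten times the pole frequency. Then $\alpha=n$ and $r_*=2n/\sqrt{26}<n$. Theorems III.1 and IV.1 give, as $n\to\infty$,

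$$
R_1=\exp\Big(\frac{4\pi n}5+O(\log n)\Big),\qquad n+1\le R_n\le3(n+1)+C .
$$

The projection step of [1] therefore turns an exponentially large asymptotic error into one that is linear in the order.

For a general fixed $h$, we have $r_*=2nh/\sqrt{h^2+\pi^2}$. Hence $R_n\asymp n$ if $h\le\pi/\sqrt3$, while $R_n$ grows exponentially in $n$ if $h>\pi/\sqrt3$. All poles are real, so the Nyquist condition holds for every $h$ and does not detect this transition.

## VI. Conclusions

For poles in the region (3), the explicit number $r_*$ determines whether an accurate DT model yields an accurate CT model. If the imposed relative degree is at least $r_*$, the conversion is well conditioned at every order, and the Cramér–Rao bound under white input is comparable to the number of parameters. Below $r_*$, the conditioning and the bound contain a term exponential in $(r_*-r)^{3/2}/r_*^{1/2}$, which applies to direct and indirect estimators alike.

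We have not determined the threshold for resonances closer to the Nyquist frequency, where Step 1 of Lemma IV.3 does not apply. Nor have we quantified the record length that an efficient estimator needs to reach its asymptotic accuracy.
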